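\documentclass[letterpaper,10pt,conference,twocolumn]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uz}{\underline{z}}

\title{\LARGE\bf Separation and Duality for Positive Linear Regulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper solves the output feedback problem for positive linear systems with linear cost, when each input block is limited by one nonnegative linear function of the state and the noise is confined to a polyhedron. Applying the state feedback gains to the best guaranteed lower estimates is optimal among all causal controllers that respect these limits, for every noise sequence and every noise distribution. When the Bellman equation is solvable, the worst average cost over distributions with a given mean splits into a control term and an estimation term. The latter is given by a regulator problem for the transposed system. For unbounded one-sided noise, the optimal controller has the order of the plant if each sensor has at most one positive coefficient. If in addition the mean process noise is strictly positive and the worst-case cost is finite, that cost is attained by clipped feedback from a Luenberger observer. Every other sensor matrix admits a plant for which no continuous controller of fixed order is exactly optimal. If an input may be limited by two states at once, computing the worst-case cost is NP-hard.
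\end{abstract}

\section{Introduction}

In this paper, we develop a counterpart of linear quadratic Gaussian (LQG) control for positive systems. The classical theory rests on three facts: the optimal controller applies the state feedback gain to an estimate, the estimator solves a control problem for the transposed system, and the estimate obeys a recursion of the order of the plant. We prove analogs of the first two for the positive linear regulator with arbitrary linear sensors and polyhedral noise. For one-sided noise, we determine exactly which sensor matrices guarantee the third. The role of the conditional mean is taken by the best lower bound that the data guarantee. Optimality is always among all causal controllers that respect the input constraints, including nonlinear and time-varying ones.

The control half of such a theory is available. For a linear cost and inputs bounded by linear functions of the state, \cite{rantzer22} shows that the value function is linear and can be found by linear programming. This is extended to norm bounds in \cite{li24}, to network flows in \cite{ohlin24} and to general cones in \cite{pates24}, and certainty equivalence for stochastic versions is studied in \cite{li25}. These results take the state as known. The assumption matters for feasibility as well as performance, since the set of allowed inputs depends on the state.

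On the estimation side, \cite{aitrami06} designs positive observers and finds an obstruction to their use in feedback. The recent work \cite{ohlin26}, which is our starting point, removes the obstruction by ordering the estimates around the state. It obtains stabilization and, under noise, positivity in expectation, and it closes by asking for a theory of positive systems that parallels LQG. The closest optimality result is \cite{briat16}, where a linear program gives the best gain within a class of Luenberger interval observers. Exact set-valued estimation goes back to \cite{witsenhausen68}, and separation structures based on it are known for peak-to-peak rejection \cite{shamma99} and for safety in order-preserving systems \cite{ghaemi14}. To our knowledge, the output feedback problem for the positive linear regulator has remained unsolved.

Several of our tools are classical. The separation proof follows the pattern of completion of squares \cite{astrom70} and uses purified outputs \cite{bental06}. The dual problem follows Kalman \cite{kalman60}, together with the principle from optimal recovery that linear functionals have optimal affine estimators \cite{micchelli77}. The resulting saddle point is similar in spirit to that of distributionally robust LQG \cite{taskesen23}. We also use least elements of polyhedra \cite{cottle72} and a decay argument from relaxed dynamic programming \cite{grune08}.

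Section II states the problem, and Section III proves the separation theorem. Section IV derives the dual problem and the optimal cost. For one-sided noise it also gives the exact condition for finite cost and near-optimal controllers of finite order. Section V contains the explicit solution and an example. Section VI shows what fails without the structure assumed of the sensors and actuators, and Section VII concludes.

\section{Preliminaries}

\subsection{Notation}
Inequalities, minima and maxima of vectors and matrices are element-wise, and $x_+=\max\{x,0\}$. We write $\one$ for the vector of ones and $\one_j$ for the $j$th unit vector. The $i$th row of $M$ is $M_i$. A matrix is Schur if its spectral radius is less than one. All signals are zero at negative times, and $0\cdot\infty=0$.

\subsection{Problem setup}
Consider, for $t\ge0$, the system
\begin{equation}\label{eq:sys}
\begin{aligned}
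x(t)&=Ax(t-1)+Bu(t-1)+w(t)\\
y(t)&=Cx(t)-v(t)
\end{aligned}
\end{equation}
with $x\in\R^n$ and $y\in\R^q$. In particular, $x(0)=w(0)$ is unknown. The noise $d(t)=(w(t),v(t))$ takes values in a nonempty polyhedron $\D\subset\R^n_+\times\R^q$. This covers the cones of noise in \cite{ohlin26} and the boxes used for interval observers. We call the case $\D=\R^n_+\times\R^q_+$ \emph{one-sided noise}. No sign condition is placed on $C$.

The input consists of blocks $u_1,\dots,u_m$, with corresponding blocks $B_i$ of $B$. It must satisfy
\begin{equation}\label{eq:con}
u_i(t)\in z_i(t)\,U_i,\qquad z(t)=Mx(t),
\end{equation}
where $M\ge0$ and each $U_i$ is compact, convex and contains the origin. Intervals, norm balls and simplices $U_i$ give the constraints of \cite{rantzer22}, \cite{li24} and \cite{ohlin24}, respectively. The cost over the horizon $T$ is
\begin{equation*}
J_T=\sum_{t=0}^{T-1}\big(s^\top x(t)+r^\top u(t)\big).
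\end{equation*}
Let $\mathcal K$ be the set of matrices with block rows $\kappa_iM_i$, where $\kappa_i\in U_i$. The following is assumed throughout.

\begin{assumption}\label{as:1}
For all $K\in\mathcal K$, it holds that $A+BK\ge0$ and $s+K^\top r>0$.
\end{assumption}

Taking $K=0$ gives $A\ge0$. Any $u$ satisfying \eqref{eq:con} equals $Kx$ for some $K\in\mathcal K$. Hence \eqref{eq:con} keeps the state nonnegative, and the stage cost is at least $\alpha\one^\top x$ for some fixed $\alpha>0$.

A \emph{policy} $\pi$ is a sequence of Borel maps $u(t)=\pi_t(y(0),\dots,y(t))$. It is \emph{admissible} if \eqref{eq:con} holds at all times for every noise sequence in $\D$. For a probability law $P$ on such sequences, the average cost is
\begin{equation*}
J(\pi,P)=\limsup_{T\to\infty}\frac1T\,\E J_T .
\end{equation*}
No independence is assumed.

For $p\in\R^n_+$, let $\kappa_i(p)$ minimize $(r_i+B_i^\top p)^\top\kappa$ over $U_i$, and denote the minimum by $-g_i(p)\le0$. The Bellman operator is
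\begin{align*}
\T(p)&=s+A^\top p-M^\top g(p)\\
&=\min_{K\in\mathcal K}\big[s+K^\top r+(A+BK)^\top p\big].
\end{align*}
Set $p^{(0)}=0$ and $p^{(j+1)}=\T(p^{(j)})$. We recall the state feedback result, with a proof for the present constraints.

\begin{proposition}{(cf. \cite{rantzer22,li24,ohlin24})}\label{prop:bell}
The sequence $p^{(j)}$ is nondecreasing. It is bounded if and only if
\begin{equation}\label{eq:bell}
p=\T(p),\qquad p\ge0
\end{equation}
has a solution. The solution is then the greatest vector satisfying $0\le p\le\T(p)$.
\end{proposition}
\begin{proof}
The map $\T$ is continuous and monotone with $\T(0)>0$, which gives the first two claims. If $K$ attains the minimum at a solution $p$, then $0\le(A+BK)^\top p<p$, so $A+BK$ is Schur. If $0\le p'\le\T(p')$, then $p'-p\le(A+BK)^\top(p'-p)$, and iteration gives $p'\le p$.
\end{proof}

When the $U_i$ are polytopes, $p$ is thus found by a linear program. We write $g$, $\kappa_i$ and $K$ for the quantities associated with the solution of \eqref{eq:bell}.

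\section{Optimal observers}

A trajectory of \eqref{eq:sys} with noise in $\D$ is \emph{consistent} at time $t$ if it has the recorded inputs up to time $t-1$ and the recorded outputs up to time $t$.

\begin{definition}{\textit{(Best lower estimate)}}
For $c\in\R^n_+$, the best lower estimate of $c^\top x(t)$ is the minimum of $c^\top x'(t)$ over all consistent trajectories $x'$. Its error is denoted by $\varepsilon_c(t)\ge0$. For $c=M_i^\top$ we denote the estimate by $\uz_i(t)$, and we set $\varepsilon(t)=z(t)-\uz(t)$.
\end{definition}

The next lemma shows that the input cannot improve the estimate, and that the estimate is all that matters for feasibility.

\begin{lemma}\label{lem:info}
The error depends only on the noise. It is given by
\begin{equation}\label{eq:primal}
\begin{aligned}
\varepsilon_c(t)=\max_\delta\;\;&c^\top\delta(t)\\
\text{s.t.}\;\;&d(\tau)-\begin{bmatrix}\delta(\tau)-A\delta(\tau-1)\\ C\delta(\tau)\end{bmatrix}\in\D
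\end{aligned}
\end{equation}
with constraints for $0\le\tau\le t$ and $\delta(-1)=0$. A policy is admissible if and only if $u_i(t)\in\uz_i(t)U_i$ for all $i$, $t$ and noise sequences. In that case $\uz(t)\ge0$ and $c^\top x(t)\ge\varepsilon_c(t)$.
\end{lemma}
\begin{proof}
Substituting $x'=x-\delta$ gives \eqref{eq:primal}. This linear program is feasible, with $\delta=0$. It is bounded, since $\delta(\tau)\le A\delta(\tau-1)+w(\tau)$ and $A\ge0$. Its value is therefore attained.

Fix a policy. Running it on the noise of a consistent trajectory reproduces, by induction, the recorded outputs and inputs. Every consistent trajectory is thus a closed-loop trajectory with the same input $u(t)$. Suppose that \eqref{eq:con} holds before time $t$ for all noise sequences. Then all consistent states $x'(t)$ are nonnegative, and so are the best lower estimates. The sets $aU_i$ increase with $a\ge0$. Hence $u(t)$ satisfies \eqref{eq:con} at all consistent states if and only if $u_i(t)\in\uz_i(t)U_i$ for all $i$. Induction on $t$ completes the proof.
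\end{proof}

\subsection{Closing the loop}

We can now state the first main result.

\begin{theorem}{\textit{(Separation)}}\label{th:sep}
\begin{itemize}
\item[$(a)$] For every horizon $T$, admissible policy and noise sequence,
\begin{equation}\label{eq:path}
\!\!\!\!\!\!J_T\ge\sum_{t=0}^{T-1}\Big(w(t)^\top p^{(T-t)}+\varepsilon(t)^\top g(p^{(T-t-1)})\Big).
\end{equation}
The right-hand side does not depend on the policy. Equality holds, for all noise sequences, under the admissible policy $u_i(t)=\kappa_i(p^{(T-t-1)})\,\uz_i(t)$.
\item[$(b)$] Suppose that \eqref{eq:bell} has a solution. Then the policy $\pi^*$ given by $u_i(t)=\kappa_i\,\uz_i(t)$ minimizes $J(\pi,P)$ over admissible policies for every law $P$, and
\begin{equation*}
\!\!\!\!\!\!J(\pi^*,P)=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E\big[p^\top w(t)+g^\top\varepsilon(t)\big].
\end{equation*}
\end{itemize}
\end{theorem}
\begin{proof}
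For any $p'\ge0$, the definition of $\T$ gives
\begin{multline}\label{eq:id}
s^\top x+r^\top u+p'^\top(Ax+Bu)-\T(p')^\top x\\
=\sum_{i=1}^m\big[g_i(p')z_i+(r_i+B_i^\top p')^\top u_i\big].
\end{multline}
By Lemma~\ref{lem:info}, under an admissible policy the $i$th term on the right is at least $g_i(p')(z_i-\uz_i)$. Equality holds for the admissible choice $u_i=\kappa_i(p')\uz_i$. Take $p'=p^{(T-t-1)}$ at time $t$, substitute $Ax(t)+Bu(t)=x(t+1)-w(t+1)$ and sum over $t$. The state terms telescope, proving $(a)$.

For $(b)$, take $p'=p$ at all times. Consider first any policy $u_i=\kappa_i\hat z_i$ with $0\le\hat z\le z$. It is admissible, and since $x(T)-w(T)\ge0$, summation gives
\begin{equation}\label{eq:upper}
J_T\le\sum_{t=0}^{T-1}\big[p^\top w(t)+g^\top(z(t)-\hat z(t))\big].
\end{equation}
Let $S_T$ denote the right-hand side for $\hat z=\uz$, so that $J_T\le S_T$ under $\pi^*$. For an arbitrary admissible policy, the same summation gives
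\begin{equation*}
S_T\le J_T+p^\top x(T)\le J_T+\beta(J_{T+1}-J_T),
\end{equation*}
where $\beta=\max_jp_j/\alpha$. Both $S_T$ and $J_T$ are nonnegative and nondecreasing in $T$. Averaging over the horizons $T,\dots,T+H-1$ therefore yields $S_T\le(1+\beta/H)J_{T+H}$. Take expectations, divide by $T$, and let first $T$ and then $H$ tend to infinity. This gives $\limsup\E S_T/T\le J(\pi,P)$.
\end{proof}

The theorem is stronger than its LQG counterpart in one respect. The controller uses no noise statistics and is optimal on each realization. Over a finite horizon it therefore also minimizes any monotone risk measure of the cost.

\begin{remark}\label{rem:as}
Nothing is gained by requiring \eqref{eq:con} only almost surely, if the law of $(d(0),\dots,d(t))$ is equivalent to Lebesgue measure on $\D^{t+1}$ within its affine hull, for each $t$. Indeed, subtract the response to the inputs from $y$. The result is a linear function of the noise that determines the inputs, and its fibers correspond to the sets of consistent trajectories. By Fubini's theorem, on almost every fiber the constraints hold almost everywhere. They are closed conditions, so they hold on the whole fiber. Lemma~\ref{lem:info} and the lower bounds of Theorem~\ref{th:sep} then hold almost surely. This applies to independent gamma noise, as used in \cite{ohlin26}.
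\end{remark}

\section{Duality}

Fix $(\mu,h)\in\D$, and let $\mathcal P$ be the set of laws with $\E w(t)=\mu$ and $\E v(t)=h$ for all $t$. Define
\begin{equation*}
J^*=\inf_{\pi\text{ admissible}}\;\sup_{P\in\mathcal P}J(\pi,P).
\end{equation*}
To compute this value, consider the transposed system
\begin{equation}\label{eq:dualsys}
\begin{aligned}
\xi(0)&=c-C^\top\lambda(0)\\
\xi(k)&=A^\top\xi(k-1)-C^\top\lambda(k),\quad k\ge1,
\end{aligned}
\end{equation}
with input $\lambda$. Let $\sigma(\xi,\lambda)=\inf_{(w,v)\in\D}(\xi^\top w+\lambda^\top v)$ and
\begin{equation}\label{eq:dual}
V_N(c)=\min_\lambda\sum_{k=0}^{N-1}\big[\mu^\top\xi(k)+h^\top\lambda(k)-\sigma(\xi(k),\lambda(k))\big].
\end{equation}
This is a linear program. Its stage cost lies in $[0,\infty]$, so $V_N(c)$ is nondecreasing in $N$. Denote the limit by $V(c)\in[0,\infty]$. For one-sided noise, \eqref{eq:dual} minimizes $\sum_k(\mu^\top\xi(k)+h^\top\lambda(k))$ subject to $\xi,\lambda\ge0$, which is again a positive regulator problem with linear cost.

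\begin{theorem}{\textit{(Duality)}}\label{th:dual}
Suppose that \eqref{eq:bell} has a solution. Then
\begin{equation}\label{eq:cost}
J^*=p^\top\mu+\sum_{i=1}^mg_i\,V(M_i^\top).
\end{equation}
The policy $\pi^*$ and the constant noise $d(t)=(\mu,h)$ form a saddle point. The value is also attained by $u_i=\kappa_i(\hat z_i)_+$, where $\hat z$ is the output of a time-varying affine filter whose coefficients are minimizers of \eqref{eq:dual}.
\end{theorem}
\begin{proof}
Assign the multiplier $(\xi(k),\lambda(k))$ to the constraint at time $t-k$ in \eqref{eq:primal}. The Lagrangian is bounded in $\delta$ exactly when \eqref{eq:dualsys} holds. Linear programming duality gives
\begin{multline}\label{eq:lp}
\varepsilon_c(t)=\min_\lambda\sum_{k=0}^t\big[\xi(k)^\top w(t-k)+\lambda(k)^\top v(t-k)\\
-\sigma(\xi(k),\lambda(k))\big].
\end{multline}
Under constant noise, this reads $\varepsilon_c(t)=V_{t+1}(c)$. By Theorem~\ref{th:sep}$(b)$, the least cost under this noise is the right-hand side of \eqref{eq:cost}.

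For the opposite bound, repeated substitution of \eqref{eq:sys} shows that every solution of \eqref{eq:dualsys} satisfies
\begin{align}
c^\top x(t)={}&\sum_{k=0}^{N-1}\big[\lambda(k)^\top y(t-k)+\xi(k)^\top Bu(t-k-1)\big]\nonumber\\
&+\sum_{k=0}^{N-1}\big[\xi(k)^\top w(t-k)+\lambda(k)^\top v(t-k)\big]\nonumber\\
&+\xi(N-1)^\top Ax(t-N).\label{eq:rep}
\end{align}
Take $c=M_i^\top$, $N=t+1$ and a minimizer of \eqref{eq:dual}. The last term vanishes. Let $\hat z_i(t)$ be the first sum plus $\sum_k\sigma(\xi(k),\lambda(k))$. Then $\hat z_i(t)\le z_i(t)$ for all noise sequences, and the difference has mean $V_{t+1}(M_i^\top)$ for every $P\in\mathcal P$. Since $z_i\ge0$, clipping $\hat z_i$ at zero preserves the lower bound and does not increase the error. By \eqref{eq:upper}, the cost of the clipped policy is at most the right-hand side of \eqref{eq:cost}. By Theorem~\ref{th:sep}$(b)$, the same is true of $\pi^*$.
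\end{proof}

The first term of \eqref{eq:cost} is the cost under full state information. The second is the estimation error, weighted by the control problem. These correspond to the two trace terms of the LQG cost.

\subsection{Detectability}

From here on, the noise is one-sided and $\mu>0$. This also accommodates any polyhedral measurement noise. If $\D=\R^n_+\times\{v:Gv\ge b\}$, replacing $y$ by $Gy+b$ and $C$ by $GC$ gives one-sided noise with the same consistent trajectories.

\begin{definition}
The pair $(A,C)$ is \emph{detectable from below} if, for each $c=\one_j$, there is a finite solution $\xi,\lambda\ge0$ of \eqref{eq:dualsys} whose last state satisfies $\one^\top A^\top\xi(k)\le1/2$.
\end{definition}

This property does not involve the noise levels.

\begin{lemma}\label{lem:decay}
The pair $(A,C)$ is detectable from below if and only if $e_j:=V(\one_j)$ is finite for all $j$. In that case, choose $\gamma>0$ with $Ae\le\gamma\mu$ and set
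\begin{equation*}
\eta_N=\gamma\left(\frac{\gamma}{1+\gamma}\right)^{N-1}.
\end{equation*}
For $c\ge0$, every minimizer of \eqref{eq:dual} then satisfies $\xi(N-1)^\top Ae\le\eta_NV_N(c)$.
\end{lemma}
\begin{proof}
Nonnegative solutions of \eqref{eq:dualsys} can be added and scaled, so $V_N(c)\le\sum_jc_jV_N(\one_j)$ for $c\ge0$. Suppose that the pair is detectable from below, and let $b$ bound the costs of the $n$ solutions in the definition. Following one of them and then continuing optimally gives $V_N(\one_j)\le b+\frac12\max_lV_N(\one_l)$. Hence $e\le2b\one$.

Conversely, let $e$ be finite. For a minimizer of \eqref{eq:dual}, let $R_k$ be the cost incurred from stage $k$ onward. By the principle of optimality,
\begin{equation*}
R_{k+1}\le\xi(k)^\top Ae\le\gamma\mu^\top\xi(k)\le\gamma(R_k-R_{k+1}).
\end{equation*}
Thus $R_{k+1}\le\frac{\gamma}{1+\gamma}R_k$, and
\begin{equation*}
\xi(N-1)^\top Ae\le\gamma\mu^\top\xi(N-1)\le\gamma R_{N-1}\le\eta_NV_N(c).
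\end{equation*}
Since $\mu>0$, this also shows that $\xi(N-1)\to0$ as $N\to\infty$, which gives detectability from below.
\end{proof}

\begin{theorem}\label{th:det}
For one-sided noise with $\mu>0$, the following are equivalent:
\begin{itemize}
\item[$(i)$] Some admissible policy has finite average cost under some law for which the $w(t)$ are identically distributed and satisfy $w(t)>0$ with positive probability.
\item[$(ii)$] Equation \eqref{eq:bell} has a solution and $(A,C)$ is detectable from below.
\item[$(iii)$] $J^*$ is finite.
\end{itemize}
If these hold and $\eta_N<1$, then a linear time-invariant filter with $N$ steps of memory, followed by $u_i=\kappa_i(\hat z_i)_+$, is admissible and has cost at most $J^*/(1-\eta_N)$ for all $P\in\mathcal P$.
\end{theorem}
\begin{proof}
$(i)\Rightarrow(ii)$: Let $a=\E\min_lw_l(t)>0$. By \eqref{eq:path}, $\E J_T\ge a\sum_{j=1}^T\one^\top p^{(j)}$. So $p^{(j)}$ is bounded and Proposition~\ref{prop:bell} applies. Suppose that detectability from below fails at $c=\one_j$. Then there is $b>0$ such that $\one^\top\xi(k)\ge b$ along all nonnegative solutions of \eqref{eq:dualsys}. Lemma~\ref{lem:info} and \eqref{eq:lp} give
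\begin{equation}\label{eq:div}
x_j(t)\ge\varepsilon_{\one_j}(t)\ge b\sum_{\tau=0}^t\min_lw_l(\tau).
\end{equation}
Hence $\E x_j(t)\to\infty$, contradicting $(i)$.

The implication $(ii)\Rightarrow(iii)$ follows from Theorem~\ref{th:dual} and Lemma~\ref{lem:decay}. Constant noise gives $(iii)\Rightarrow(i)$.

To construct the filter, take a minimizer $(\xi_c,\lambda_c)$ of \eqref{eq:dual} for each $c$ among the $\one_j$ and $M_i^\top$. Set
\begin{multline*}
\hat x_c(t)=\sum_{k=0}^{N-1}\big[\lambda_c(k)^\top y(t-k)+\xi_c(k)^\top Bu(t-k-1)\big]\\
+\xi_c(N-1)^\top A\hat x(t-N),
\end{multline*}
where $\hat x$ collects the estimates for $c=\one_1,\dots,\one_n$. Let $\hat z_i$ be the estimate for $c=M_i^\top$. Subtraction from \eqref{eq:rep} shows, by induction on $t$, that all errors are nonnegative. Suppose that $\E[x-\hat x]\le e/(1-\eta_N)$ before time $t$. Then Lemma~\ref{lem:decay} gives
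\begin{equation*}
\E[c^\top x(t)-\hat x_c(t)]\le V_N(c)+\frac{\eta_NV_N(c)}{1-\eta_N}\le\frac{V(c)}{1-\eta_N}.
\end{equation*}
The cases $c=\one_j$ close the induction. The cases $c=M_i^\top$, inserted in \eqref{eq:upper}, give the claimed cost.
\end{proof}

\begin{remark}
The clipping cannot be removed. Under one-sided noise, an admissible affine policy must ignore the measurements: for fixed $w$, the constraint \eqref{eq:con} bounds $u(t)$ uniformly as $v$ ranges over the orthant.
\end{remark}

\section{Explicit solutions}

In general, $\uz(t)$ is given by linear programs that grow with $t$. We now identify sensors for which it obeys a recursion of order $n$.

\begin{definition}
The matrix $C$ is of \emph{Leontief type} if each row has at most one positive entry.
\end{definition}

This includes measurements of individual states and of differences of two states. These remain of Leontief type when the measurement noise is bounded in both directions, by the substitution of Section IV-A.

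For such $C$, the set $\{x:x\ge a,\;Cx\ge y\}$ is closed under element-wise minima \cite{cottle72}. Indeed, given two points and a row of $C$, select the point with the smaller entry at the positive coefficient, or either point if there is none. Passing to the minimum cannot decrease the value of that row. If the set is nonempty, the minimizer of $\one^\top x$ is therefore its least element, which we denote by $\Pi(a,y)$.

\begin{theorem}\label{th:explicit}
Let the noise be one-sided with $\mu>0$, and let $C$ be of Leontief type.
\begin{itemize}
\item[$(a)$] The best lower estimates are $\uz(t)=M\ux(t)$, where
\begin{equation}\label{eq:filter}
\ux(t)=\Pi\big(A\ux(t-1)+Bu(t-1),\,y(t)\big).
\end{equation}
In particular, the policy $\pi^*$ is $u=K\ux$.
\item[$(b)$] The pair $(A,C)$ is detectable from below if and only if the linear program
\begin{equation}\label{eq:elp}
\max\;\one^\top\delta\quad\text{s.t.}\quad0\le\delta\le A\delta+\mu,\;\;C\delta\le h
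\end{equation}
is bounded. Its solution is then $e$. Moreover, $V(c)=c^\top e$ for $c\ge0$, and
\begin{equation}\label{eq:ric}
e=\min_{L\ge0,\;LC\le I}\big[(I-LC)(Ae+\mu)+Lh\big].
\end{equation}
\item[$(c)$] If $J^*$ is finite, then
\begin{equation}\label{eq:sym}
J^*=p^\top\mu+s^\top e+p^\top(A-I)e.
\end{equation}
For $L$ attaining \eqref{eq:ric}, the matrix $(I-LC)A$ is Schur, and $J^*$ is attained by
\begin{equation}\label{eq:luen}
\!\!\!\!\!\!\begin{aligned}
\hat x(t)&=(I-LC)\big(A\hat x(t-1)+Bu(t-1)\big)+Ly(t)\\
u(t)&=K\hat x(t)_+.
\end{aligned}
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
$(a)$: A trajectory $x'$ is consistent exactly when $x'(\tau)\ge Ax'(\tau-1)+Bu(\tau-1)$ and $Cx'(\tau)\ge y(\tau)$ for all $\tau\le t$. Since $A\ge0$, induction shows that \eqref{eq:filter} is well defined and that $\ux\le x'$ for all consistent $x'$. The trajectory $\ux$ is itself consistent. It therefore minimizes $c^\top x'(t)$ for all $c\ge0$ at once.

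$(b)$: Let $\Gamma(a)$ be the greatest $\delta$ with $\delta\le Aa+\mu$ and $C\delta\le h$. Under constant noise, $f=x-\ux$ satisfies $f(t)=\Gamma(f(t-1))$ and $c^\top f(t)=V_{t+1}(c)$. Thus $f$ is nonnegative and nondecreasing, with limit $e$ and $V(c)=c^\top e$. As $f(t)\le Af(t-1)+\mu\le Af(t)+\mu$, each $f(t)$ is feasible in \eqref{eq:elp}.

Conversely, let $\delta$ be feasible. Choose $a\in(0,1)$ with $a\delta\le\mu$ and put $\theta_t=1-(1-a)^{t+1}$. Then $C\theta_t\delta\le h$ and
\begin{equation*}
\theta_t\delta=\theta_{t-1}\delta+(1-\theta_{t-1})a\delta\le A\theta_{t-1}\delta+\mu.
\end{equation*}
By induction $f(t)\ge\theta_t\delta$, so $e\ge\delta$. Hence $e$ is finite exactly when \eqref{eq:elp} is bounded, and it is then the greatest feasible point. Lemma~\ref{lem:decay} gives the equivalence.

Feasibility of $e$ gives $\Gamma(e)\ge e$. This makes $\Gamma(e)$ feasible, so $\Gamma(e)=e$. By linear programming duality, $\Gamma(e)_j$ is the minimum of
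\begin{equation*}
(\one_j-C^\top\lambda)^\top(Ae+\mu)+\lambda^\top h
\end{equation*}
over $\lambda\ge0$ with $C^\top\lambda\le\one_j$. Using the minimizers as the rows of $L$ gives \eqref{eq:ric}.

$(c)$: By Theorem~\ref{th:det}, both $p$ and $e$ exist. Inserting $V(c)=c^\top e$ and $M^\top g=s+A^\top p-p$ in \eqref{eq:cost} gives \eqref{eq:sym}. The vector $b=Ae+\mu>0$ satisfies $A(I-LC)b\le Ae<b$. Hence the nonnegative matrix $A(I-LC)$ is Schur, and so is $(I-LC)A$. The error $\hat e=x-\hat x$ obeys
\begin{equation*}
\hat e(t)=(I-LC)\big(A\hat e(t-1)+w(t)\big)+Lv(t).
\end{equation*}
By induction, $\hat e(t)\ge0$ and $\E\hat e(t)\le e$ for all $P\in\mathcal P$. Now apply \eqref{eq:upper} with $\hat z=M\hat x_+$, using $0\le x-\hat x_+\le\hat e$.
\end{proof}

Equations \eqref{eq:bell} and \eqref{eq:ric} take the places of the two Riccati equations. They are solved independently, and \eqref{eq:sym} is unchanged by the exchange $(A,p,s)\leftrightarrow(A^\top,e,\mu)$. The gains $K$ and $L$ need no coupling condition of the kind found for linear feedback in \cite{ohlin26}, and no upper estimate is used.

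\begin{remark}
If the rows of $C$ are distinct unit vectors, $\Pi$ replaces the prediction of each measured state by the larger of the prediction and the reading. The optimal controller then communicates only along the nonzero entries of $A$, $B$ and $M$. It is distributed whenever these matrices are sparse, at no loss compared to centralized control.
\end{remark}

\begin{example}
Consider the dynamics and noise levels of \cite[Example 3]{ohlin26}, with independent process noise in the two states:
\begin{equation*}
A=\begin{bmatrix}0.9&0.2\\0.5&0.2\end{bmatrix},\qquad\mu=0.02\cdot\one,\qquad h=0.06.
\end{equation*}
There, the sensor reads $x_1-x_2$ plus nonnegative noise, which in our convention is $C=[-1\;\;1]$. All positive multiples of $\delta=(2,1)$ are feasible in \eqref{eq:elp}, so the pair is not detectable from below. The bound \eqref{eq:div} uses only nonnegativity of the state. Hence no controller, even with unconstrained inputs, keeps the state nonnegative for all noise sequences and its mean bounded.

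Reversing the sign of the sensor noise gives $C=[1\;\;{-1}]$, and then $e=(17/75,\,1/6)$ and $L=(1,0)^\top$. Take $B=(-1,0)^\top$, $0\le u\le0.3x_1$, $s=\one$ and $r=0$. Then $p=(65/11,\,30/11)$ and $J^*=158/275$, compared to $19/110$ with full state information. The controller that is optimal for every noise law is $u=0.3\ux_1$, where
\begin{equation*}
\ux(t)=\begin{bmatrix}\max\{a_1,\,a_2+y(t)\}\\a_2\end{bmatrix},\quad a=A\ux(t-1)+Bu(t-1).
\end{equation*}
\end{example}

\section{Necessity of the structure}

\subsection{Sensors}

A \emph{continuous controller of order $\nu$} has the form
\begin{equation*}
\zeta(t+1)=F_t(\zeta(t),y(t)),\qquad u(t)=H_t(\zeta(t),y(t)),
\end{equation*}
with $\zeta\in\R^\nu$, $\zeta(0)$ fixed and $F_t$ continuous.

\begin{theorem}\label{th:memory}
For one-sided noise and a fixed matrix $C$, the following are equivalent:
\begin{itemize}
\item[$(i)$] $C$ is of Leontief type.
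\item[$(ii)$] For all data satisfying Assumption~\ref{as:1} there is $\nu$ such that, on every horizon, some admissible continuous controller of order $\nu$ attains equality in \eqref{eq:path} for all noise sequences.
\end{itemize}
If $(i)$ holds, $\nu=n$ suffices. Otherwise there is a plant with Schur $A$ for which the horizon $T+1$ requires $\nu\ge T$.
\end{theorem}
\begin{proof}
The map $\Pi$ is the unique solution of a linear program with varying right-hand side. It is therefore continuous on its closed domain and extends continuously to the whole space. With $\zeta(t)=A\ux(t-1)+Bu(t-1)$, Theorems~\ref{th:sep}$(a)$ and \ref{th:explicit}$(a)$ give $(i)\Rightarrow(ii)$.

Suppose that $(i)$ fails. After relabeling, $C_{11}>0$ and $C_{1j}>0$ for some $j>1$. Define
\begin{equation*}
a(x)=C_{11}x_1,\qquad b(x)=\sum_{j>1}(C_{1j})_+x_j.
\end{equation*}
Choose $A=\operatorname{diag}(\frac12,\frac14,\dots,\frac14)$, $B=0$, $U_1=[0,1]$, $Mx=a(x)+\frac32b(x)$, $r=-1$ and $s=\one+M^\top$. Assumption~\ref{as:1} holds, and equality in \eqref{eq:path} forces $u(t)=\uz(t)$ at each time.

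Let the first sensor read $y_1(T-k)=2^k\omega_k$ for $0\le k\le T$. Along any consistent trajectory, the values $a,b\ge0$ at time $T$ satisfy
\begin{equation}\label{eq:facets}
a+2^kb\ge\omega_k,\qquad0\le k\le T,
\end{equation}
because the values at time $T-k$ are at most $2^ka$ and $4^kb$. Conversely, any $a,b\ge0$ satisfying \eqref{eq:facets} are reached by a trajectory compatible with these readings: take $w(t)=0$ for $t\ge1$ and support the state on the positive entries of $C_1$. We let all other sensors read a large negative constant, so that they exclude none of the bounded family of trajectories used below.

For $1\le k\le T$, put $n_k=2^k-1$ and $\rho_k=1+\sqrt{n_k}$. In terms of $\rho=a+b$, the constraints \eqref{eq:facets} become
\begin{equation*}
\rho\ge\omega_0,\qquad b\ge(\omega_k-\rho)/n_k\quad(1\le k\le T).
\end{equation*}
For $\omega_k=1+2\sqrt{n_k}$, the $k$th line is tangent to the strictly convex curve $1/(\rho-1)$ at $\rho_k$. Hence there is a bounded open set $O\subset\R^T$ of vectors $(\omega_1,\dots,\omega_T)$ such that, at each $\rho_j$, the $j$th line is the highest and has a value $b_j\in(0,2)$.

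Now let the last reading be $\omega_0=\rho_j$. We have
\begin{equation*}
Mx(T)=\rho+\frac b2\ge\rho+\frac{\omega_j-\rho}{2n_j},
\end{equation*}
and the right-hand side increases with $\rho$. The point $b=b_j$, $a=\rho_j-b_j\ge0$ is feasible. So these readings can occur, and
\begin{equation*}
u(T)=\uz(T)=\rho_j+\frac{\omega_j-\rho_j}{2n_j}.
\end{equation*}
The state $\zeta(T)$ is a continuous function of $(\omega_1,\dots,\omega_T)\in O$ and does not depend on $\omega_0$. By the last formula, it determines $\omega_j$ for every $j$. It is thus a continuous injection of $O$ into $\R^\nu$, and invariance of domain gives $\nu\ge T$.
\end{proof}

\subsection{Actuators}

The formula \eqref{eq:cost} relies on each input block being limited by a single linear function of the state. Without this, an efficiently computable formula is ruled out unless $\mathrm P=\mathrm{NP}$.

We use the fractional chromatic number $\chi_f$ of a graph. It is the least total weight of independent sets that cover each vertex with weight one. Deciding whether $\chi_f$ is at most a given rational number is NP-hard \cite{lund94}.

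\begin{theorem}\label{th:hard}
Allow constraints $0\le u_i\le\min\{x_a,x_b\}$ in addition to \eqref{eq:con}. Then deciding whether $J^*$ is at least a given rational number is NP-hard. This holds even for one-sided noise with $\mu>0$, nilpotent $A$ and $C$ of Leontief type.
\end{theorem}
\begin{proof}
Take a graph with vertices $1,\dots,N$ and a rational number $\mu_0>0$. With $B=0$, define for each vertex $a$
\begin{gather*}
x_0(t)=w_0(t),\qquad x_a(t)=w_a(t),\\
x_a'(t)=x_a(t-1)+w_a'(t),\\
y_a=x_a-x_0-v_a,\qquad y_a'=x_a'-v_a'.
\end{gather*}
The inputs satisfy $0\le u_a\le x_a$ for each vertex and $0\le u_{ab}\le\min\{x_a',x_b'\}$ for each edge. Let $r=-\one$ and $s=(N+1)\one$. Give $w_0$ the mean $\mu_0$ and all other process noises the mean one, and let $h=0$. The policy $u=0$ has cost $J_0=s^\top(I+A)\mu$ for all $P\in\mathcal P$, so $J^*\le J_0$.

The best admissible policy uses every input fully at the least consistent state \eqref{eq:filter}. Since $v=0$ almost surely, this state has $\ux_a=(x_a-x_0)_+$ and $\ux_a'=x_a'$. The saving relative to $u=0$ at time $t$ is therefore
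\begin{equation}\label{eq:save}
\sum_a(w_a(t)-w_0(t))_++\sum_{ab}\min\{x_a'(t),x_b'(t)\},
\end{equation}
where the second sum is over edges. As $x_a'(t)\ge w_a(t-1)$, the average saving is at least the infimum of $\E\phi(w)$ over nonnegative $(w_0,\dots,w_N)$ with mean $(\mu_0,\one)$, where
\begin{equation*}
\phi(w)=\sum_a(w_a-w_0)_++\sum_{ab}\min\{w_a,w_b\}.
\end{equation*}

For $S\subset\{0,\dots,N\}$, let $\iota_S$ be its indicator vector. Both $w$ and $\phi(w)$ are integrals over $\tau>0$ of their values at the level sets $S=\{j:w_j>\tau\}$. Hence $\E\phi(w)$ is at least
\begin{equation}\label{eq:flp}
\min_{q\ge0}\;\sum_{S\ne\emptyset}q_S\,\phi(\iota_S)\quad\text{s.t.}\quad\sum_{S\ne\emptyset}q_S\iota_S=(\mu_0,\one).
\end{equation}
For nonempty $S$, we have $\phi(\iota_S)=0$ exactly when $S$ consists of $0$ and a possibly empty independent set. So \eqref{eq:flp} is zero if and only if $\chi_f\le\mu_0$. If $\chi_f>\mu_0$, it follows that $J^*<J_0$.

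If $\chi_f\le\mu_0$, let $q$ solve \eqref{eq:flp} and draw one constant noise sequence at random as follows. With probability $q_S/((N+1)\mu_0)$, take $(w_0,\dots,w_N)=(N+1)\mu_0\iota_S$ and $w'=0$. For each vertex $a$, with probability $1/(N+1)$, take $w_a'=N+1$ and all other noises zero. This law lies in $\mathcal P$ and makes \eqref{eq:save} vanish. Hence $J^*=J_0$.
\end{proof}

\section{Conclusion}

We have shown that the positive linear regulator with polyhedral noise obeys a separation principle, in which the state feedback gains act on the best guaranteed lower estimates. The resulting controller is optimal for each noise sequence, and its worst average cost is determined by the regulator problem and a transposed regulator problem. For one-sided noise with strictly positive mean process noise and sensors of Leontief type, the solution is explicit. There, lower observers of the kind studied in \cite{ohlin26}, combined with clipping, are minimax optimal among all admissible controllers. For one-sided noise, these sensors are also exactly those for which a continuous controller of fixed order is always optimal.

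Two questions remain open. For bounded process noise, Theorems~\ref{th:sep} and \ref{th:dual} apply, but we do not know which plants admit an exact filter of finite order. For input constraints beyond \eqref{eq:con}, Theorem~\ref{th:hard} shows that the exact cost is hard to compute, which motivates a search for approximation guarantees.

\end{document}
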